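# MARTINGALE PRICES AND TOTALLY UNIMODULAR INDUCED CONSTRAINTS IN STOCHASTIC INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Bounded multistage stochastic programs are considered in which some or all decisions are integer, the constraint matrix is fixed, and each row carries a random convex cost and random bounds. The matrices are determined for which nonanticipativity can be priced by a summable martingale, for every distribution and all feasible data. Apart from purely continuous subproblems, three conditions are necessary and sufficient: the decisions before the last stage are all integer, the induced constraints are totally unimodular, and these constraints describe exactly when last-stage recourse is possible. The conditions force the value functions to be sums of $L^\natural$-convex functions of suitable integer states. With one integer decision per stage and a final observation, only difference constraints qualify, up to a nonanticipative change of variables. A polynomial test is also obtained for total unimodularity on all scenario trees.

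## 1. Introduction

Consider a planner who alternately observes and acts. At stage $k$, for $k=1,\dots,N$, a random vector $\xi_k$ is revealed, and a decision $x_k\in\mathbf R^{n_k}$ is taken on the basis of $\xi^k=(\xi_1,\dots,\xi_k)$. At the end a cost $f(\xi,x)$ is incurred, and its expectation is to be minimized. A second planner knows all of $\xi$ in advance, but has the cost $f(\xi,x)-p(\xi)\cdot x$, where each $p_k$ has conditional mean zero given $\xi^k$. If an optimal rule of the first planner is also optimal for the second, then $p$ is a price system for nonanticipativity. It reduces the stochastic problem to one deterministic problem for each $\xi$.

Rockafellar and Wets [1] proved that a summable price system exists for bounded convex problems that are strictly feasible and have relatively complete recourse. Pennanen and Perkkiö [2] relaxed these hypotheses within the convex case. The same prices are widely used when decisions are integer, notably in dual decomposition [3]. There they give only a lower bound in general [4, 5]. Our goal is to determine exactly when the theorem of [1] survives integrality.

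We fix a matrix $A$, a division of the variables into stages, and a set of integer variables. The distribution is arbitrary, and so are the bounds and convex costs attached to the rows of $A$. The answer is expressed through the *induced constraints*, which [1, Section 2.D] uses to explain relatively complete recourse. After purely continuous subproblems are set aside, Theorem 2 shows that prices exist for all bounded feasible data if and only if

* all decisions before the last stage are integer,
* the induced constraints of each stage form a totally unimodular matrix, and
* bounds on the induced rows describe exactly when last-stage recourse is possible.

Neither strict feasibility nor relatively complete recourse is then needed. If a condition fails, there is a finite problem with complete recourse whose value is positive and whose dual value is zero. The matrix $A$ itself need not be totally unimodular.

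These conditions are rigid. Each connected block of recourse variables must induce the full edge set of a simplex (Lemma 2). Consequently every value function is a sum of $L^\natural$-convex functions of integer states (Theorem 1). This form of discrete convexity [6] is a familiar sufficient condition in inventory theory [7]. Here it is a necessary consequence of the existence of prices.

Duality gaps can be closed by nonlinear penalties [8, 9], but our concern is with the linear prices of [1]. The closest earlier work is that of Kong, Schaefer and Ahmed [10] and Sun, Shylo and Schaefer [11]. They characterize a stronger property, total unimodularity of the extensive form, and identify classes that have it. Corollary 2 gives a structural criterion and a polynomial test for that property on all trees at once. With a single decision stage and no recourse, Theorem 2 is essentially the known link between unimodularity and intersections of lattice polytopes; see Danilov and Koshevoy [12]. Polyhedral complexes that carry the value functions for all cost distributions appear, for continuous linear programs, in [13]. In matroid terms, adjoining induced constraints is one of the modular constructions studied by Brylawski [14], and the combinatorial part of Corollary 1 corresponds to Ziegler's theorem that supersolvable regular matroids are graphic [15]. The edges of a simplex are Heller's extremal unimodular system [16].

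## 2. Formulation

Throughout, $N\ge2$ and $n_k\ge1$ for $k<N$. We allow $n_N=0$, in which case the process ends with an observation. Put $n^k=n_1+\dots+n_k$, $n=n^N$ and $P_kx=x^k=(x_1,\dots,x_k)$.

A. *The probability space and the recourse functions.* The vector $\xi$ has an arbitrary Borel distribution on a Borel subset $\Xi$ of a Euclidean space. We write $\mathbf E_k$ for integration with respect to a regular conditional distribution given $\xi^k$. Let $G\subset\mathbf R^n$ consist of the vectors whose designated coordinates are integer, and put $G^k=P_kG$. A function $x:\Xi\to\mathbf R^n$ is *nonanticipative* if each $x_k$ is a measurable function of $\xi^k$. It is *admissible* if it is also bounded and has values in $G$.

B. *The objective function.* Let $A$ be an integer matrix with $n$ columns that contains the unit rows. Rows are scaled to be primitive, identified up to sign, and listed once. The cost is

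$$f(\xi,x)=\sum_{a\in A}\psi_a(\xi,a\cdot x).\tag{2.1}$$

Each $\psi_a$ is a normal convex integrand on $\Xi\times\mathbf R$. We assume that its effective domain is a closed interval inside a fixed interval $[-\beta,\beta]$, and that $|\psi_a|\le\mu(\xi)$ there for some summable $\mu$. This covers bounded mixed-integer linear programs with random costs and right-hand sides, as well as penalties for violated constraints. As in [1], each part of the cost may depend on the whole of $\xi$.

Two variables are *linked* if they occur in a common row. A connected class of variables with no integer member forms a separate convex program, which is the subject of [1]. *We assume that every connected class contains an integer variable.*

C. *Induced constraints.* Put $A_N=A$. Given $A_{k+1}$, write it as $(T,W)$, where $T$ acts on $x^k$ and $W$ on $x_{k+1}$. A nonzero vector $\lambda$ with $\lambda W=0$ is *elementary* if its support is minimal. The *induced matrix* $A_k$ has as its rows the nonzero vectors $\lambda T$, for elementary $\lambda$, scaled to be primitive.

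A row of $A_{k+1}$ that does not involve $x_{k+1}$ is again a row of $A_k$. In particular, $A_k$ contains the unit rows. An *$A_k$-box* is a set

$$\{x\in G^k\mid a\cdot x\in I_a\text{ for all }a\in A_k\},$$

where the $I_a$ are closed intervals, possibly unbounded or empty.

D. *The conditions.* We shall be concerned with the following properties.

(C1) All variables of stages $1,\dots,N-1$ are integer.

(C2) The matrices $A_1,\dots,A_{N-1}$ are totally unimodular.

(C3) $P_{N-1}$ maps every $A$-box onto an $A_{N-1}$-box.

By Lemma 1, (C3) is automatic when the last stage is continuous. It is also automatic when all variables are integer and $A$ is totally unimodular. A finite test for general pure integer recourse follows Theorem 2.

Here are three two-stage examples, with integer decisions $x$ followed by integer recourse $y$. Unit rows are understood.

* The row $x-2y$ violates (C3), since the even integers do not form a box.
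* The rows $y_i-x_i$, $i=1,\dots,m$, and $y_1+\dots+y_m$ describe $m$ sources serving one demand. This matrix is totally unimodular, and the induced rows are all the sums $\sum_{i\in J}x_i$. Thus (C2) holds exactly when $m\le2$.
* The rows $x-y_1$ and $2y_1-y_2$ are not totally unimodular. Eliminating $y_2$ and then $y_1$ shows that all three conditions hold.

We use two standard facts [17, Chapter 19]. A solvable system of integer bounds on the rows of a totally unimodular matrix has an integer solution, and its solution set is the convex hull of its integer solutions. Conversely, a matrix containing the unit rows is totally unimodular if every nonsingular square system formed from its rows has an integer solution for every integer right-hand side.

E. *The multistage stochastic program.* The problem is

$$\mathrm P\qquad\text{minimize }\ \mathbf E\{f(\xi,x(\xi))\}\ \text{ over all admissible }x.$$

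It is *feasible* if some admissible $x$ has finite expected cost.

## 3. The value function

Put $q_N=f$ on $G$. For $k<N$ and $x^k\in G^k$, define

$$h_k(\xi^{k+1},x^k)=\min_{x_{k+1}}q_{k+1}(\xi^{k+1},x^k,x_{k+1}),\qquad q_k=\mathbf E_kh_k,\tag{3.1}$$

where the minimum respects integrality. In this section we determine the form of these functions under (C1)–(C3).

**Lemma 1.** *Suppose that the variables of stage $k+1$ are all continuous, or that $G^{k+1}=\mathbf Z^{n^{k+1}}$ and $A_{k+1}$ is totally unimodular. Then $P_k$ maps $A_{k+1}$-boxes onto $A_k$-boxes.*

**Proof.** We may assume that the intervals are nonempty. By the theorem on elementary vectors [18, Theorem 22.6], the system $Tx+Wy\in\prod I_a$ has a real solution $y$ if and only if $\lambda Tx\in\sum\lambda_aI_a$ for every elementary $\lambda$. Each of these conditions either restricts a row of $A_k$ to a closed interval or does not involve $x$. This settles the first case.

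In the second case, the finite endpoints of the $I_a$ may be taken integer. For integer $x$, a real solution $y$ then implies an integer one. ∎

Divide the variables of stage $k+1$ into connected classes, using only the links among these variables in $A_{k+1}$. A *block* $B$ is such a class together with the rows in which its variables occur. Let $V_B$ be the span of the $T$-parts of these rows.

Two simple observations will be used more than once.

(I) *If any two members of a set of ordered pairs agree in some coordinate, then all agree in the first or all agree in the second.* Indeed, two pairs with different first coordinates share the second. Every other pair differs from one of them in the first coordinate, so it shares the second too.

(II) *Let $v_1,\dots,v_r$ be linearly independent and $v_0=0$. Let $b_1,\dots,b_t$ be distinct vectors, any two of which differ by some $v_p-v_q$. Then, after reversing the signs of all the $b_i$ if necessary, $b_i=v-v_{q_i}$, where $v=b_1+v_p$ for some $p$ and the $q_i$ are distinct.* To see this, write $b_i-b_1=v_{p_i}-v_{q_i}$ for $i\ge2$. The vector $b_i-b_j$ has the required form only if $p_i=p_j$ or $q_i=q_j$. Now apply (I); reversing signs interchanges its two cases.

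**Lemma 2.** *Suppose that $A_k$ is totally unimodular, and let $B$ be a block of $A_{k+1}$. Then $V_B$ has a basis $v_1,\dots,v_r$ such that, with $v_0=0$, the rows of $A_k$ lying in $V_B$ are exactly*

$$v_i-v_j,\qquad 0\le j<i\le r.\tag{3.2}$$

**Proof.** We prove a more general assertion. Let $(w_e)_{e\in E}$ be vectors whose matroid $M$ is connected, and let $Z$ be their space of linear dependences. Let $\tau$ be a linear map on $Z$ that sends each elementary vector to a multiple, possibly zero, of a row of $A_k$. We claim that $V=\tau(Z)$ has a basis as described.

This contains the lemma. The $W$-parts of the rows of $B$ include the unit vectors of its variables, and these variables are connected by links, so their matroid is connected. Take $\tau(\lambda)=\lambda T$. The fundamental circuits with respect to the unit rows show that $\tau(Z)=V_B$.

Let $r=\dim V$, and let $\Lambda$ be the lattice of integer vectors in $V$. Linearly independent rows of $A_k$ can be completed by unit rows to a matrix of determinant $\pm1$. Hence any $r$ independent rows of $A_k$ in $V$ form a basis of $\Lambda$.

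*Step 1. If all the vectors (3.2) are rows, then $V$ contains no other row.* A nonzero $d\in\Lambda$ is uniquely of the form $\sum_{i=0}^rd_iv_i$, with integers $d_i$ summing to zero. Put $J=\{i\mid d_i>0\}$ and $\|d\|=\sum_{i\in J}d_i$. Spanning trees on $J$ and on its complement give $r-1$ rows of the form (3.2). Together with $d$, they generate a sublattice of index $\|d\|$ in $\Lambda$. If $d$ is a row, then $\|d\|=1$, so $d=v_i-v_j$ for some $i,j$.

*Step 2. For each $e\in E$, the elementary vectors with nonzero $e$-th coordinate span $Z$.* Let $\lambda$ be elementary, with support $C$ not containing $e$. By connectedness, some circuit $C'$ contains $e$ and meets $C$. Choose it with $C'\setminus C$ minimal, and normalize its elementary vector by $\lambda'_e=1$.

Let $\eta\in Z$ be supported in $C\cup C'$. If $\eta_e\ne0$, its support contains a circuit through $e$. That circuit meets $C$, since otherwise it would be a proper subset of $C'$. By minimality, $\eta$ is nonzero throughout $C'\setminus C$. If instead $\eta_e=0$, then $\eta$ vanishes on $C'\setminus C$, since otherwise some $\lambda'-t\eta$ would contradict what was just shown. In that case $\eta$ is a multiple of $\lambda$.

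Now take $g\in C\cap C'$, and cancel the $g$-th coordinate of $\lambda'$ by a multiple of $\lambda$. The support of the result contains that of an elementary $\lambda''$ with $\lambda''_e=1$ and $\lambda''_g=0$. Thus $\lambda'-\lambda''$ is a nonzero multiple of $\lambda$. Since the elementary vectors span $Z$, Step 2 follows.

*Step 3. Induction on $|E|$.* The assertion is clear for $r\le1$. Let $r\ge2$ and choose $e\in E$. By a theorem of Tutte [19, Theorem 4.3.1], either $M/e$ or $M\setminus e$ is connected.

Dropping the $e$-th coordinate maps $Z$ isomorphically onto the dependence space of $M/e$. Every elementary vector there comes from an elementary vector of $Z$. So if $M/e$ is connected, the induction hypothesis applies with the same $V$.

Otherwise $M\setminus e$ is connected, and the hypothesis applies to $V'=\tau\{\lambda\in Z\mid\lambda_e=0\}$. We are done unless $\dim V'=r-1$. In that case the rows in $V'$ are the differences of certain $v_0,\dots,v_{r-1}$. Every $\lambda$ with $\lambda_e\ne0$ is mapped outside $V'$. Step 2 therefore gives $r$ independent rows $b_1,\dots,b_r$ of $A_k$ in $V\setminus V'$.

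Each $b_i$ completes $v_1,\dots,v_{r-1}$ to a basis of $\Lambda$. We may thus choose signs so that every $d=b_i-b_j$ lies in $V'$. For $i\ne j$, form the $r-2$ tree rows of Step 1 for $d$ in $V'$. Together with $b_i$ and $b_j$, they generate a sublattice of index $\|d\|$ in $\Lambda$. Hence $\|d\|=1$.

By (II), there is a vector $v_r$ such that the $b_i$ are, up to sign, the $r$ vectors $v_r-v_q$ with $q<r$. Step 1 completes the proof. ∎

Let $S_B$ have the rows $v_1,\dots,v_r$. We call $s=S_Bx^k$ the *state* of the block, and we always put $s_0=0$. The matrix $S_B$ maps $\mathbf Z^{n^k}$ onto $\mathbf Z^r$. The rows of $B$ depend only on $s$ and on the variables $y$ of $B$.

Say that $s$ lies *between* $s'$ and $s''$ if $s_i-s_j$ lies between $s'_i-s'_j$ and $s''_i-s''_j$ for all $0\le i,j\le r$. A *term* of $A_k$ is a function $\varphi(Sx)$ on $G^k$, with values in $]-\infty,+\infty]$, having two properties. First, $S$ has independent rows $v_1,\dots,v_r$ for which all the vectors (3.2) are rows of $A_k$. Second, on $SG^k$,

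$$\varphi(s)+\varphi(s'+s''-s)\le\varphi(s')+\varphi(s'')\quad\text{whenever $s$ lies between $s'$ and $s''$}.\tag{3.3}$$

For integer $s'$ and $s''$, the rounded midpoint lies between them. So on $\mathbf Z^r$, (3.3) implies

$$\varphi\big(\lfloor\tfrac12(s'+s'')\rfloor\big)+\varphi\big(\lceil\tfrac12(s'+s'')\rceil\big)\le\varphi(s')+\varphi(s'').$$

This is the midpoint characterization of *$L^\natural$-convexity*. We need two results from [6, Section 5.5 and Theorems 7.7, 7.19].

(L1) A nonempty subset of $\mathbf Z^r$ that contains both rounded midpoints of any two of its points is defined by bounds on the differences $s_i-s_j$, $0\le i,j\le r$.

(L2) If $\varphi$ is $L^\natural$-convex, then $\bar\varphi(s)=\int_0^1\varphi(\lfloor s+\theta\mathbf 1\rfloor)\,d\theta$ is convex on $\mathbf R^r$.

For real $x$, define its *cell* by

$$\sigma(x)=\{z\mid\lfloor a\cdot x\rfloor\le a\cdot z\le\lceil a\cdot x\rceil\text{ for all }a\in A_k\}.$$

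**Lemma 3.** *Suppose that $G^k=\mathbf Z^{n^k}$ and that $A_k$ is totally unimodular. Let $g(x)=\sum\varphi_j(S_jx)$ be a finite sum of terms, and put $\bar g(x)=\sum\bar\varphi_j(S_jx)$. Then $\bar g$ is a convex extension of $g$, and it is finite and affine on $\sigma(x)$ whenever $\bar g(x)<+\infty$. Its domain is the convex hull of that of $g$, and every affine minorant of $g$ is a minorant of $\bar g$.*

**Proof.** Convexity is (L2). The points $\lfloor s+\theta\mathbf 1\rfloor$, $0\le\theta<1$, are the vertices of the simplex obtained by rounding all the differences $s_i-s_j$ down and up. On this simplex, $\bar\varphi_j$ is the affine interpolation of $\varphi_j$, and every vertex has positive weight at $s$. For $s=S_jx$, the simplex contains $S_j\sigma(x)$. This proves the assertion about cells. The rest follows because each cell is a polytope with integer vertices. ∎

**Theorem 1.** *Suppose that (C1)–(C3) hold and that $\mathrm P$ is feasible. For each $k<N$, the functions $h_k$ and $q_k$ are almost surely sums of terms of $A_k$. In particular,*

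$$q_k(\xi^k,x^k)=\sum_j\varphi_{kj}(\xi^k,S_{kj}x^k),$$

*where the $\varphi_{kj}(\xi^k,\cdot)$ are $L^\natural$-convex and the integer matrices $S_{kj}$ do not depend on the distribution or on the $\psi_a$. Successive minimization in (3.1) yields an optimal solution $\bar x$ of $\mathrm P$.*

**Proof.** A convex function of one variable satisfies (3.3), so $q_N$ is a sum of terms of $A_N$. Suppose that $q_{k+1}$ is a sum of terms of $A_{k+1}$. Those that do not involve $x_{k+1}$ are already terms of $A_k$.

Consider any other term, with rows $u_1,\dots,u_t$ and $u_0=0$. Let $w_i$ be the part of $u_i$ acting on $x_{k+1}$. Some $u_i-u_j$ belongs to a block $B$. Any two of the $w_i$ agree either on the variables of $B$ or on all the other variables of the stage. By (I), they all vanish outside $B$. We attach the term to $B$.

The pairs with $w_i\ne w_j$ form a connected graph on $\{0,\dots,t\}$, so every $u_i$ is a linear combination of rows of $B$. The term is therefore a function of the state $s$ and the variables $y$ of $B$. Moreover, if $i\ne j$ and $w_i=w_j$, then $u_i-u_j$ is a row of $A_k$ in $V_B$. By Lemma 2 it is a difference of state coordinates.

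Let $F(s,y)$ be the sum of the terms attached to $B$, and put $\varphi(s)=\min_yF(s,y)$. The minimum is attained when finite, since $F$ is lower semicontinuous and the terms coming from the unit rows bound $y$. To verify (3.3), take $s',s''$ with finite values and minimizers $y',y''$. Let $s$ be an integer state between them.

Let $X$ be the box in which each row of $B$ is restricted to the interval between its values at $(s',y')$ and $(s'',y'')$, the other rows being free. Then

$$P_kX=\{x\in\mathbf Z^{n^k}\mid S_Bx\in Q\}$$

for a set $Q\subset\mathbf Z^r$ containing $s'$ and $s''$. This projection is an $A_k$-box, by (C3) if $k=N-1$ and by Lemma 1 otherwise. It is invariant under integer translations in the kernel of $S_B$. Hence every row of $A_k$ with a finite bound lies in $V_B$, and so is one of the differences (3.2). It follows that $s\in Q$.

Thus there is a $y$ for which every row of $B$ at $(s,y)$ lies between its values at $(s',y')$ and $(s'',y'')$. The same is true of the differences of state coordinates. We may therefore apply (3.3) to each attached term, obtaining

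$$F(s,y)+F(s'+s''-s,\,y'+y''-y)\le\varphi(s')+\varphi(s'').$$

This proves (3.3) for $\varphi$. Different blocks have disjoint variables, so $h_k$ is a sum of terms.

The minima are measurable and have measurable minimizers [20, Theorem 14.37]. Each term is bounded below by a summable function, so $\mathbf E_k$ can be applied term by term. It preserves (3.3), and hence $q_k$ is a sum of terms too.

Finally, every admissible $x$ satisfies

$$\mathbf Ef(x)\ge\mathbf Eh_{N-1}(x^{N-1})=\mathbf Eq_{N-1}(x^{N-1})\ge\dots\ge\mathbf E\min q_1,$$

with equality for successive minimizers. ∎

## 4. Duality results

Let $\mathcal M_1$ be the space of summable $p:\Xi\to\mathbf R^n$ such that

$$\mathbf E_kp_k=0,\qquad k=1,\dots,N.$$

These are the $\mathscr L^1$-martingales of [1]. They satisfy $\mathbf E\{p\cdot x\}=0$ for every bounded nonanticipative $x$. The dual program is

$$\mathrm D\qquad\text{maximize }\ \mathbf E\Big\{\min_{x\in G}\,[f(\xi,x)-p(\xi)\cdot x]\Big\}\ \text{ over }p\in\mathcal M_1.$$

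Clearly $\sup\mathrm D\le\inf\mathrm P$. If the values are equal and $\bar p$ solves $\mathrm D$, then an admissible $x$ is optimal exactly when $x(\xi)$ minimizes $f(\xi,z)-\bar p(\xi)\cdot z$ over $z\in G$, almost surely.

The prices will be constructed one stage at a time.

**Lemma 4.** *Under the hypotheses of Theorem 1, let $k<N$. Let $\pi$ be a summable function of $\xi^k$ such that $\bar x^k$ almost surely minimizes $q_k(x)-\pi\cdot x$ over $G^k$. Then there is a summable function $\pi'$ of $\xi^{k+1}$, with $\mathbf E_k\pi'=\pi$, such that $\bar x^k$ almost surely minimizes $h_k(x)-\pi'\cdot x$ over $G^k$.*

**Proof.** Let $\bar h$ and $\bar q=\mathbf E_k\bar h$ be the extensions of $h_k$ and $q_k$ given by Lemma 3. Then $\pi\in\partial\bar q(\bar x^k)$.

The domain of $\bar h$ is one of finitely many lattice polytopes $D_j$ in $[-\beta,\beta]^{n^k}$. Let $\Omega_j$ be the event that it is $D_j$, and put $\rho_j=\mathbf E_k1_{\Omega_j}$. For $\rho_j>0$, let $g_j$ equal $\mathbf E_k\{1_{\Omega_j}\bar h\}$ on $D_j$ and $+\infty$ elsewhere. Summing over these $j$, we have $\bar q=\sum g_j$.

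Let $g$ be any convex function with domain $D_j$ that is affine on the cells in $D_j$. For a cell $\sigma\subset D_j$ of the same dimension as $D_j$, let $\nabla_\sigma g$ be the gradient of $g$ on $\sigma$, taken parallel to $D_j$. It is a fixed linear function of the values of $g$ at the vertices of $\sigma$. Near $\bar x^k$, the function $g$ is the indicator of $D_j$ plus the maximum of the affine pieces whose cells contain $\bar x^k$. Hence

$$\partial g(\bar x^k)=\operatorname{co}\{\nabla_\sigma g\mid\bar x^k\in\sigma\}+K_j,\tag{4.1}$$

where $K_j$ is the normal cone to $D_j$ at $\bar x^k$.

Subdifferentials of polyhedral convex functions add at any common point of their domains [18, Theorem 23.8]. Therefore

$$\pi=\sum_j\Big(\sum_\sigma t_{j\sigma}\nabla_\sigma g_j+\nu_j\Big),\qquad t_{j\sigma}\ge0,\quad\sum_\sigma t_{j\sigma}=1,\quad\nu_j\in K_j.$$

Here $|\sum\nu_j|\le|\pi|+c\,\mathbf E_k\mu$ for a constant $c$. Only finitely many cones occur, each finitely generated. By Carathéodory's theorem, $\sum\nu_j$ is a nonnegative combination of linearly independent generators of the $K_j$. We may thus arrange that $\sum|\nu_j|\le c'|\sum\nu_j|$ for a constant $c'$. All these requirements are closed conditions with $\xi^k$-measurable data, so the $t_{j\sigma}$ and $\nu_j$ can be chosen $\xi^k$-measurably.

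Define

$$\pi'=\sum_\sigma t_{j\sigma}\nabla_\sigma\bar h+\nu_j/\rho_j\qquad\text{on }\Omega_j.$$

By (4.1), $\pi'\in\partial\bar h(\bar x^k)$. Also $\mathbf E_k|\pi'|\le c\,\mathbf E_k\mu+\sum|\nu_j|$, which is summable. The linearity of $\nabla_\sigma$ gives $\mathbf E_k\pi'=\pi$. ∎

**Theorem 2.** *Let the matrix $A$, the stages and the integer variables be fixed as in Section 2. The following are equivalent.*

(a) *For every distribution and every cost (2.1) as in Section 2.B for which $\mathrm P$ is feasible, both programs are solvable and*

$$\operatorname{Min}\mathrm P=\operatorname{Max}\mathrm D.$$

(b) *The equality $\inf\mathrm P=\sup\mathrm D$ holds for every such feasible program in which $\Xi$ is finite and $\operatorname{dom}f(\xi,\cdot)$ does not depend on $\xi$.*

(c) *Conditions (C1), (C2) and (C3) hold.*

**Proof.** Assume (c), and take $\bar x$ from Theorem 1. We construct summable functions $\pi^k$ of $\xi^k$ such that $\bar x^k$ minimizes $q_k(x)-\pi^k\cdot x$. Start with $\pi^1=0$. Given $\pi^k$, take $\pi'$ from Lemma 4 and put $\pi^{k+1}=(\pi',0)$. This has the required property by (3.1) and the choice of $\bar x_{k+1}$.

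Padded with zeros, the $\pi^k$ form a martingale, and the stage-$k$ component of $\pi^k$ is zero. Thus $\bar p=\pi^N$ belongs to $\mathcal M_1$. Its dual value is $\mathbf E\{f(\bar x)-\bar p\cdot\bar x\}=\mathbf Ef(\bar x)$. This proves (a), which obviously implies (b).

Assume (b). We first establish a selection property:

(S) *Let $\Xi$ be finite, and let the $X(\xi)$ be nonempty $A$-boxes. If $\operatorname{co}X(\cdot)$ has a nonanticipative selection $x$, then so does $X(\cdot)$.*

Give $\Xi$ the uniform distribution. Choose $\beta$ so large that each $x(\xi)$ is a convex combination of points $z\in X(\xi)$ with all $|a\cdot z|\le\beta$. On $[-\beta,\beta]$, let $\psi_a(\xi,\cdot)$ be the distance to the interval that defines $X(\xi)$ in row $a$. For every $p\in\mathcal M_1$, the dual objective is at most $-\mathbf E\{p\cdot x\}=0$. By (b), the value of $\mathrm P$ is zero. It is attained by compactness, and a minimizer is the desired selection.

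The rest of the proof uses only (S). For scenarios that differ only in $\xi_N$, it says that

$$\bigcap_iP_{N-1}\operatorname{co}X_i\ne\emptyset\quad\text{implies}\quad\bigcap_iP_{N-1}X_i\ne\emptyset.\tag{4.2}$$

*Proof of (C1).* Suppose that coordinate $i$ is continuous and belongs to a stage before $N$. It is connected to some integer coordinate $j$. The corresponding unit rows lie in one component of the matroid of rows of $A$, hence in a common cocircuit. So there is a rational vector $d$, nonzero in coordinates $i$ and $j$, such that the rows vanishing at $d$ define the line $\mathbf Rd$.

Scale $d$ so that $G\cap\mathbf Rd=\mathbf Zd$, and call this box $X_1$. Let $X_2$ be the box that fixes coordinate $i$ at its value in $d/2$. Both convex hulls contain $d/2$, but no point of $X_1$ agrees with a point of $X_2$ in coordinate $i$. This contradicts (4.2).

*Proof of (C2).* For $k<N$, consider a finite $\Xi$ on which $\xi^k$ is constant, with nonempty boxes $X(\xi)$. Form the set of values of $P_kx$ over all nonanticipative selections $x$ of $\operatorname{co}X(\cdot)$. Call any set arising in this way *enforceable* at stage $k$.

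A finite intersection of enforceable sets is enforceable: give the corresponding trees disjoint values of $\xi_{k+1}$ and join them. The projection of an enforceable set to an earlier stage is enforceable, with the same data. By (S), a nonempty enforceable set contains an integer point.

We show by downward induction that $\{x\mid a\cdot x=\kappa\}$ is enforceable for every row $a$ of $A_k$ and every integer $\kappa$. Let $a$ come from an elementary vector with support $C$. Since $a$ is primitive, there is an integer $z\in\mathbf R^{n^{k+1}}$ with $a\cdot P_kz=\kappa$. Put

$$\Phi=\{x\in\mathbf R^{n^{k+1}}\mid b\cdot x=b\cdot z\text{ for all }b\in C\}.\tag{4.3}$$

The $W$-parts of the rows in $C$ have only one dependence, up to scale. Hence $P_k\Phi$ is exactly the hyperplane in question. If $k+1=N$, the rational flat $\Phi$ is the convex hull of the box $\Phi\cap G$. Otherwise $\Phi$ is an intersection of enforceable hyperplanes. In both cases its projection is enforceable.

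Consequently every nonsingular square system of rows of $A_k$ with integer right-hand side has an integer solution. So $A_k$ is totally unimodular.

*Proof of (C3).* Lemma 2 is now available. Let $X$ be a nonempty $A$-box. For a last-stage block $B$, let $X_B$ be the box obtained by keeping only the bounds on the rows of $B$, and let $Q_B$ be its set of states. The set $P_{N-1}X$ is defined by the conditions $S_Bx\in Q_B$ and by bounds on rows that do not involve $x_N$. By (L1), it suffices to show that each $Q_B$ contains rounded midpoints.

First, every integer $t\in\operatorname{co}Q_B$ belongs to $Q_B$. Indeed, choose an integer $z$ with $S_Bz=t$. Then $z\in P_{N-1}\operatorname{co}X_B$, because $P_{N-1}X_B$ is invariant under integer translations in the kernel of $S_B$. Apply (4.2) to $X_B$ and the one-point box $\{(z,0)\}$.

Now let $x',x''\in X_B$ have states $s',s''$. Put $m=\frac12(s'+s'')$ and $J=\{i\mid m_i\notin\mathbf Z\}$. Consider the equations

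$$s_i=m_i\quad(i\notin J),\qquad s_i-s_j=m_i-m_j\quad(i,j\in J,\ i\ne j).\tag{4.4}$$

Each fixes a row of $A_{N-1}$ at an integer value, so by (4.3) it defines the projected convex hull of a box. Apply (4.2) to these boxes, to $X_B$, and to the reflected box $x'+x''-X_B$. All the projected convex hulls contain $P_{N-1}\frac12(x'+x'')$. We obtain an integer solution $t$ of (4.4) such that both $t$ and $2m-t$ belong to $Q_B$.

Such a $t$ has the form $\lfloor m\rfloor+c\mathbf 1_J$ with $c$ an integer, and then $2m-t=\lfloor m\rfloor+(1-c)\mathbf 1_J$. The segment joining these points contains $\lfloor m\rfloor$ and $\lceil m\rceil$. Both are integer points of $\operatorname{co}Q_B$, so both belong to $Q_B$. ∎

The necessity of (c) uses the freedom to vary the bounds and costs of all rows. For a narrower family of data, such as one in which all variables are confined to $\{0,1\}$, the conditions remain sufficient, but we do not claim that they are necessary.

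**Remark.** Suppose that (C1) and (C2) hold and that the last stage is purely integer. Then (C3) has a finite test. For a last-stage block, define betweenness of integer vectors $(s,y)$ by its rows together with the differences $s_i-s_j$. Call a nonzero vector *irreducible* if no third integer vector lies between it and $0$. There are finitely many such vectors; they form a Graver basis [21]. *Condition (C3) holds if and only if all $|s_i-s_j|\le1$ for every irreducible vector of every block.*

Indeed, if some difference is larger, then $\lfloor s/2\rfloor$ lies between $0$ and $s$ and differs from both. Under (C3) it extends to a vector between $0$ and $(s,y)$, as in the proof of Theorem 1, which contradicts irreducibility. Conversely, the difference $(s,y)$ of two solutions of the bounds of a block is a sum of irreducible vectors, all of whose subsums lie between $0$ and $(s,y)$. If the test is passed, their nonzero states are, modulo constant vectors on $\{0,\dots,r\}$, the indicators of the sets $\{i\mid s_i\ge t\}$, one for each integer $t$ with $\min s_i<t\le\max s_i$. Taking alternate values of $t$ gives the two rounded midpoints, and (L1) applies.

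**Corollary 1.** *Suppose that each stage $k<N$ has a single integer decision and that $n_N=0$. Then the statements of Theorem 2 hold if and only if there are integer linear forms*

$$v_0=0,\qquad v_k(x)=\pm x_k+\sum_{j<k}c_{kj}x_j,$$

*such that every row of $A$ is a difference $v_i-v_j$.*

**Proof.** Here $A_{N-1}=A$, and only (C2) is at issue. If the forms exist, elimination shows that every row of $A_k$ is a difference of two of $v_0,\dots,v_k$. The change of variables has determinant $\pm1$, so all maximal minors of $A_k$ are $0$ or $\pm1$. Since $A_k$ contains the unit rows, it is totally unimodular.

Conversely, assume (C2) and take $v_1=x_1$. Suppose that the forms have been found for $A_{k-1}$. Let $b_1,\dots,b_t$ be the rows of $A_k$ that involve $x_k$, signed so that its coefficient is $1$. Any two are part of a lattice basis, so $b_i-b_j$ is primitive. It is therefore a row of $A_{k-1}$. Observation (II) supplies $v_k$. The remaining rows of $A_k$ are rows of $A_{k-1}$. ∎

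For finite $\Xi$, the *extensive matrix* has a column for each variable of stage $k$ and each value of $\xi^k$. It has a row $a\cdot x(\xi)$ for each $a\in A$ and each $\xi$.

**Corollary 2.** *The extensive matrix is totally unimodular for every finite $\Xi$ if and only if $A_1,\dots,A_N$ are totally unimodular. This can be decided in time polynomial in the size of $A$.*

**Proof.** Declare all variables integer. If every extensive matrix is totally unimodular, then so is $A$, and (S) holds. This gives (C2).

Conversely, if all the $A_k$ are totally unimodular, Lemma 1 and Theorem 2 give (S). The convex hull of an $A$-box with integer bounds is then the polyhedron defined by those bounds. So every solvable system of integer bounds on the rows of an extensive matrix has an integer solution, and that matrix is totally unimodular.

For the algorithm, recall that total unimodularity can be tested in polynomial time, by Seymour's decomposition [22], [17, Theorem 20.3]. Suppose that $A_{k+1}$ has been computed and is totally unimodular. Regard it as a two-stage matrix with first stage $x^k$, and let $U$ be its extensive matrix with $n^k$ scenarios. Then $A_k$ is totally unimodular exactly when $U$ is. One direction was just proved. The other follows from (4.3), since each equation of a square system needs only one scenario.

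Assume that $U$ passes the test, and let $c$ be a primitive vector in some $V_B$. We claim that $c$ is a row of $A_k$ exactly when $U$ remains totally unimodular after $c$ is adjoined. If $c$ is a row, an equation $c\cdot x^k=\kappa$ can be imposed by one more scenario, so integer solvability is preserved. Conversely, if the enlarged matrix is totally unimodular, then by (4.3) so is $A_k$ with $c$ adjoined. Step 1 of Lemma 2 then shows that $c$ is one of the rows (3.2).

The nonzero $T$-parts of the rows of $B$, made primitive, are rows of $A_k$ that span $V_B$. They therefore form a connected graph on the vertices $v_0,\dots,v_r$. Repeatedly adjoining those sums and differences of two known rows that pass the test produces all of (3.2). This requires polynomially many tests and adds at most $n^2$ rows for each block. Hence $A_k$ can be computed in polynomial time, and the procedure continues down to $k=1$. ∎

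## References

[1] R. T. Rockafellar and R. J.-B. Wets, "Nonanticipativity and $\mathscr L^1$-martingales in stochastic optimization problems", *Mathematical Programming Study* 6 (1976) 170–187.

[2] T. Pennanen and A.-P. Perkkiö, "Shadow price of information in discrete time stochastic optimization", *Mathematical Programming* 168 (2018) 347–367.

[3] C. C. Carøe and R. Schultz, "Dual decomposition in stochastic integer programming", *Operations Research Letters* 24 (1999) 37–45.

[4] S. Sen, J. L. Higle and J. R. Birge, "Duality gaps in stochastic integer programming", *Journal of Global Optimization* 18 (2000) 189–194.

[5] D. Dentcheva and W. Römisch, "Duality gaps in nonconvex stochastic optimization", *Mathematical Programming* 101 (2004) 515–535.

[6] K. Murota, *Discrete convex analysis* (SIAM, Philadelphia, 2003).

[7] P. Zipkin, "On the structure of lost-sales inventory models", *Operations Research* 56 (2008) 937–944.

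[8] D. B. Brown, J. E. Smith and P. Sun, "Information relaxations and duality in stochastic dynamic programs", *Operations Research* 58 (2010) 785–801.

[9] P. Zhang and R. Jiang, "Generalized dual decomposition", arXiv:2605.14273 (2026).

[10] N. Kong, A. J. Schaefer and S. Ahmed, "Totally unimodular stochastic programs", *Mathematical Programming* 138 (2013) 1–13.

[11] R. Sun, O. V. Shylo and A. J. Schaefer, "Totally unimodular multistage stochastic programs", *Operations Research Letters* 43 (2015) 29–33.

[12] V. I. Danilov and G. A. Koshevoy, "Discrete convexity and unimodularity I", *Advances in Mathematics* 189 (2004) 301–324.

[13] M. Forcier, S. Gaubert and V. Leclère, "Exact quantization of multistage stochastic linear problems", *SIAM Journal on Optimization* 34 (2024) 533–562.

[14] T. Brylawski, "Modular constructions for combinatorial geometries", *Transactions of the American Mathematical Society* 203 (1975) 1–44.

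[15] G. M. Ziegler, "Binary supersolvable matroids and modular constructions", *Proceedings of the American Mathematical Society* 113 (1991) 817–829.

[16] I. Heller, "On linear systems with integral valued solutions", *Pacific Journal of Mathematics* 7 (1957) 1351–1364.

[17] A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).

[18] R. T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, N.J., 1970).

[19] J. Oxley, *Matroid theory*, 2nd Ed. (Oxford University Press, Oxford, 2011).

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational analysis* (Springer, Berlin, 1998).

[21] J. E. Graver, "On the foundations of linear and integer linear programming I", *Mathematical Programming* 9 (1975) 207–226.

[22] P. D. Seymour, "Decomposition of regular matroids", *Journal of Combinatorial Theory, Series B* 28 (1980) 305–359.
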